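# The Upload–Download Tradeoff for Zero-Error Distributed k-Means Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the communication needed to find $(1+\epsilon)$-approximate k-means centers for data in $\mathbf R^d$, when the nodes holding the data talk to a coordinator and the protocol may never fail. Let $U$ and $D$ be the numbers of bits uploaded and downloaded per node. For $k\ge2$, small $\epsilon$ and $d\ge\epsilon^{-2}$, we prove that every deterministic or zero-error protocol, with any number of rounds, satisfies
$$U=\Omega(kd/\epsilon)\qquad\text{and}\qquad U\,(D+kd)=\Omega\big((kd/\epsilon)^2/\log^3(1/\epsilon)\big).$$
Thus no always-correct summary computed without feedback is substantially smaller than the $O(k/\epsilon^2)$ local principal components used by Liang, Balcan and Kanchanapally, although $k/\epsilon$ components suffice on a single machine. When $d$ is polynomially large in $k$, $1/\epsilon$ and the word length, a deterministic variant of distributed PCA attains the whole tradeoff up to logarithmic factors.

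## 1 Introduction

When high dimensional data is spread over many nodes, most of the cost of clustering it lies in transmitting vectors of the original dimension. Liang, Balcan and Kanchanapally [12], building on [10, 1], showed that each node may keep its top $O(k/\epsilon^2)$ principal components and discard the rest. This step is deterministic, and a node performs it before hearing from anyone else. Cohen et al. [5] later showed that $\lceil k/\epsilon\rceil$ components suffice when the data is in one place. For approximate PCA itself, $O(k/\epsilon)$ local components suffice [10, 2]. One may therefore suspect that the second factor of $1/\epsilon$ in [12] can be removed by a better analysis or a better summary.

Known lower bounds do not decide this. Zhu et al. [15] prove that $\Omega(kd/\epsilon^2)$ bits are needed in high dimension to estimate the cost of *every* set of centers, but a clustering algorithm has to find only one good set. For clustering itself, there is an $\Omega(nk)$ communication bound for $n$ nodes [4], and a streaming bound whose dimension-dependent term has order $kd/\epsilon$ [9]. The deterministic lower bound of Huang et al. [11] concerns approximating the whole covariance matrix.

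We show that, for protocols that never fail, the second factor of $1/\epsilon$ is the price of having no feedback. Ignore logarithms, take $d$ large, and count $d$ bits as one vector. If the nodes download $kb$ vectors each, with $1\le b\le1/\epsilon$, then an upload of $k/(\epsilon^2b)$ vectors each is necessary and sufficient. One end of this curve is the $k/\epsilon^2$ of [12]. The other is $k/\epsilon$, and no further download or interaction improves on it. To our knowledge, this is the first lower bound of order $kd/\epsilon^2$, up to logarithms, for merely finding the centers. It also applies to deterministic one-pass streaming.

The restriction to zero error is essential. With a constant probability of failure, the total communication can be made $\tilde O(nk+kd/\epsilon^4)$ bits [8], which is below our bound when $n$ and $d$ are large. The role of randomness in clustering summaries is studied from the side of running time in [7]. Our results concern communication only, and a polylogarithmic gap remains when the download is close to $kd$ or smaller.

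## 2 Background and Notations

**Distributed Clustering** Node $i\in[n]$ holds a multiset $P_i\subseteq\{-\Delta,\dots,\Delta\}^d$, and the union $P$ has at most $N$ points. For a set $\mathbf x$ of at most $k$ centers in $\mathbf R^d$, let $\mathrm{cost}(P,\mathbf x)=\sum_{p\in P}\min_{x\in\mathbf x}\|p-x\|^2$. Its minimum is $\mathrm{OPT}(P)$. We write $\ell=\log_2(1/\epsilon)$, and call $\Lambda=\log_2(nNkd\Delta/\epsilon)$ the word length.

**Protocols** Every node has a private link to a coordinator, which has no data and outputs the centers. All parties share a random seed. The seed and the bits already sent on a link determine who speaks next on it, or that it is closed, so silence carries no information. The coordinator decides the order in which the links are served, and the run ends when all are closed. Rounds and local computation are unrestricted. As in asymmetric communication complexity [14], we count the two directions separately.

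**Definition 1 (zero-error protocol).** *A protocol is zero-error if its output satisfies $\mathrm{cost}(P,\mathbf x)\le(1+\epsilon)\mathrm{OPT}(P)$ for every input and seed. It has upload $U$ and download $D$ if, on every input, the nodes together send at most $nU$ bits and receive at most $nD$ bits in expectation.*

**Matrices and Partitions** We identify a point set with the matrix having the points as rows. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$. The projection onto a subspace $S$ is $\Pi_S$, and $\mathrm{tail}(A)$ is the squared Frobenius distance from $A$ to the matrices of rank at most $k$. Note that $\mathrm{tail}(P)\le\mathrm{OPT}(P)$. For $m$ a power of 2, $H^{(m)}$ is an $m\times m$ Hadamard matrix with entries $\pm1$.

For points with weights $w_p$, the *gain* of a partition $\pi$ is
$$\sum_{C\in\pi}\Big\|\sum_{p\in C}w_pp\Big\|^2\Big/\sum_{p\in C}w_p .$$
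Serving each part from its centroid costs $\sum_pw_p\|p\|^2$ minus the gain. The gain equals $\mathrm{tr}(\Pi_\pi K)$, where $K$ is the Gram matrix of the vectors $\sqrt{w_p}\,p$ and $\Pi_\pi$ projects onto the span of the vectors $(\sqrt{w_p}\,1_{p\in C})_p$, $C\in\pi$.

**Coreset** An $\epsilon$-coreset is a subset with nonnegative weights that preserves the cost of every set of $k$ centers within a factor $1\pm\epsilon$. Every finite Euclidean point set has one of size $\mathrm{poly}(k/\epsilon)$; see for example [3].

## 3 Lower Bounds for Distributed Clustering

Our main result is the following.

**Theorem 1.** *There are absolute constants $c,C,\epsilon_0>0$ with the following property. Let $n,k\ge2$, $\epsilon\le\epsilon_0$, $d\ge\epsilon^{-2}$ and $N,\Delta\ge(nkd/\epsilon)^C$. Then every zero-error protocol satisfies*

*(a) $U\ge c\,kd/\epsilon$;*

*(b) $U\,(D+kd\ell)\ge c\,(kd/\epsilon)^2/\ell^2$;*

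*(c) $U\,(D+kd\epsilon^{-\delta})\ge c\,\delta^2(kd/\epsilon)^2$, for each fixed $\delta\in(0,1)$ and all $\epsilon$ small enough in terms of $\delta$.*

*Under the same assumptions, a deterministic algorithm that outputs $(1+\epsilon)$-approximate centers after one pass over the points needs $\Omega(kd/(\epsilon^2\ell^3))$ bits of memory.*

Informally, a node that uploads few bits leaves many weak directions of its data unreported. A node that downloads few bits does not know which directions are strong elsewhere. For a pair of centers, the unreported directions can each carry a $1/a$ share of the variance, and the unknown strong ones a $1/b$ share, where $a\approx U/(kd)$ and $b\approx D/(kd)$. If two such directions coincide, the PCA objective changes by about $1/a$. The k-means objective can change by about $1/\sqrt{ab}$, because the gain is the square of a sum.

**Proof Sketch of Theorem 1** We run the protocol on a random input, and then plant such a coincidence without changing any transmitted bit.

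Let $r=\lfloor k/2\rfloor$, and let $d_0$ be the largest power of 4 with $d_0\le d/2$. A *direction* is a vector of $\{\pm d_0^{-1/2}\}^{d_0}$, placed in the first $d_0$ coordinates. We reserve one further axis $e_0$ and call the remaining coordinates *public*.

A *gadget* has parameters $a$, $b$ and $h\in\{n-1,n\}$. It gives each node $i\le h$ a weighted point set determined by directions $v_{i,1},\dots,v_{i,a}$. There are also directions $z_1,\dots,z_b$. They determine the points of node $n$ if $h=n-1$, and are unused if $h=n$. We require the following, with $R=\epsilon^{-3}$.

- The weights are fixed and sum to at most $R$, and all points have norm at most $R$.
- All weights and coordinates have a fixed common denominator of size $\mathrm{poly}(nd/\epsilon)$.

An *instance* consists of $r$ copies of the gadget. Copy $g$ has its own directions $v^g_{i,j},z^g_j$ and is translated by $o_g=gTe_0$, for a large $T$ fixed in Appendix A. If $k$ is odd, node $n$ also holds a point of weight 1 at $o_0=0$. Clearing denominators turns an instance into a legal input and multiplies all costs by one constant. Let $P$ be the instance with independent uniform directions.

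**Lemma 1.** *There is an absolute constant $C_1\ge16$ for which the following holds. Take a zero-error protocol in which, on every instance, nodes $1,\dots,h$ together upload at most $hU'$ bits and download at most $hD'$ bits in expectation. Suppose that $a\ge C_1(U'/(kd)+\ell)$, and that either $h=n$ or $b\ge C_1(D'/(kd)+\ell)$. Then there are indices $j,j'$ and a random instance $P'$, with directions $v',z$, such that*
$$\mathbb E\,\frac1{hr}\sum_{i,g}\langle v'^{\,g}_{i,j},z^g_{j'}\rangle\ge0.9\qquad\text{and}\qquad\mathbb E\,\mathrm{OPT}(P)\le(1+\epsilon)\,\mathbb E\,\mathrm{OPT}(P')+\epsilon r .$$

It remains to build gadgets in which this alignment lowers the optimum by more than the lemma allows. As in [6, 15], we start from nearly orthogonal vectors, and these suffice for (a).

Parts (b) and (c) meet an obstacle that does not arise for cost sketches. The obvious construction puts the weak points near the boundary between two clusters, so that they break ties. An optimal clustering, however, can move all of them to one side, where their contribution cancels.

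We therefore add public coordinates that hold these points away from the boundary. The side a point takes is then a majority vote of $q=O(\ell)$ signs. The top Fourier coefficient of majority has size about $q^{-1/2}$. This lets the votes select any one of $a$ hidden directions while using only $b\ll a$ public coordinates. Appendices A and B give the full proofs.

## 4 Distributed PCA with Limited Download

Algorithm 1 keeps the local and global stages of [12], but gives them different accuracies $a$ and $b$. Separate local and global ranks appear in [2], where both are set to $O(k/\epsilon^2)$ for k-means. The spectral estimates in our analysis follow [10, 5]. The new observation is that the error is $O(1/\sqrt{ab})$ for $a\ge b$.

To spend only $O(d)$ bits per vector, we replace singular vectors by coarse approximations. Fix a set $\mathcal N$ of at most $3^d$ unit vectors such that every unit vector has inner product at least $1/2$ with one of them. The procedure $\mathrm{Cover}(A,\tau,t)$ is greedy deflation, starting from $S=\{0\}$. While $\|A(I-\Pi_S)\|_2^2>\tau/(kt)$, it takes a top right singular vector $v$ of $A(I-\Pi_S)$ and adds to $S$ some $u\in\mathcal N$ with $\langle u,v\rangle\ge1/2$. A subspace is transmitted by naming these vectors.

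**Algorithm 1** Distributed PCA and clustering with limited download

```
Input: local data sets P_i, accuracies a ≥ b ≥ 1.
▷ Local stage
Round 1: on each node i do
  If P_i has at most k distinct points, upload them.
  Set τ_i = tail(P_i) + 1/n and S_i = Cover(P_i, τ_i, a).
  Let Y_i be the projection of P_i on S_i.
  Choose A_i with dim(S_i) rows, all in S_i, and A_i^T A_i = Y_i^T Y_i.
  Upload S_i and a rounding Ã_i of A_i, in coordinates of S_i.
▷ Global stage
The coordinator stacks the Ã_i into Ã, and sends
  E = Cover(Ã, tail(Ã) + 1, b) to all nodes.
Round 2: on each node i do
  Let Q_i be the projection of P_i on S_i + E.
  Upload a rounded ε-coreset of Q_i, in coordinates of S_i + E.
Output: the points of P, if at most k are distinct. Otherwise, the best
  k centers of norm at most Δ√d for the union of the coresets.
```

**Theorem 2.** *Let $\epsilon\in(0,1/2]$ and $1\le b\le1/\epsilon$. There are deterministic $(1+\epsilon)$-approximation protocols in which each node*

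*(a) downloads $O(kd(b+\Lambda))$ bits and uploads $O(kd/(\epsilon^2b)+kd\Lambda)+\mathrm{poly}(k\Lambda/\epsilon)$ bits, in two rounds;*

*(b) downloads nothing and uploads $O(kd/\epsilon^2+kd\Lambda)+\mathrm{poly}(k\Lambda/\epsilon)$ bits.*

Part (b) is the local truncation of [12] with the bits counted. Both parts are proved in Appendix C. To combine the two theorems, let $U^*(D)$ be the least upload of a zero-error protocol with download $D$, and set
$$\Psi(D)=\frac{kd}{\epsilon}\max\Big\{1,\ \frac{kd/\epsilon}{D+kd}\Big\}.$$

**Theorem 3.** *Assume the hypotheses of Theorem 1, and $d\ge(k\Lambda/\epsilon)^{C'}$ for a large enough constant $C'$. Then for every $D\ge0$,*
$$\Omega(\Psi(D)/\ell^3)\le U^*(D)\le O(\Lambda\,\Psi(D)).$$
*If moreover $D\ge kd\epsilon^{-\delta}$ and $\Lambda\le\epsilon^{-\delta/2}$, where $\delta\in(0,1)$ is fixed and $\epsilon$ is small enough, then $U^*(D)=\Theta_\delta(\Psi(D))$.*

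*Proof.* The lower bounds follow from Theorem 1. The assumption on $d$ absorbs the polynomial terms in Theorem 2. Let $C_2$ be a large constant. If $D\ge C_2kd\Lambda$, then Theorem 2(a) with $b=\min\{1/\epsilon,D/(C_2kd)\}$ has download at most $D$ and upload $O(\Psi(D)+kd\Lambda)$. This also covers the last claim. For smaller $D$, Theorem 2(b) has upload $O(\Lambda\Psi(D))$. □

## A Proof of Lemma 1

We use Marton's transportation inequality.

**Fact 1 ([13]).** *If a distribution on $\{\pm1\}^s$ has relative entropy $\kappa$ bits with respect to the uniform distribution, then the two can be coupled so that the expected fraction of differing coordinates is at most $\sqrt{\kappa/(2s)}$.*

**Separating the copies.** Every instance has $\mathrm{OPT}\le kR^3$, by placing a center at each origin $o_g$. Let $w_{\min}$ be the least weight. Choose an integer $T>2R$ of size $\mathrm{poly}(nkd/\epsilon)$ with $w_{\min}(T/2-R)^2>2kR^3$. In a solution of cost at most $2\,\mathrm{OPT}$, each point is then served by a center at distance less than $T/2$ from that point's origin. In particular, no center serves points of two origins.

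**Rounding the output.** Fix an $\eta$-net of the ball of radius $R$, with $\eta=\epsilon/(15R^2)$ and size at most $(3R/\eta)^d$. Given $\mathbf x$, project each center onto the ball of radius $R$ about a nearest origin, and move it to a nearest point of the translated net. Call the result $\tilde{\mathbf x}$. It takes at most $4^k(3R/\eta)^{kd}$ values, so its entropy is at most $C_0kd\ell$ for an absolute constant $C_0\ge3$.

Suppose $\mathbf x$ has cost at most $2\,\mathrm{OPT}(P')$ on an instance $P'$. The projection moves no center away from a point it serves, and the rounding adds at most $5R\eta$ to each squared distance. The total weight is at most $kR$, and $r\ge k/3$. Hence
$$\mathrm{cost}(P',\tilde{\mathbf x})\le\mathrm{cost}(P',\mathbf x)+\epsilon r.\tag{1}$$

**Information on a link.** By Markov's inequality, fix a seed for which the expected upload and download of nodes $1,\dots,h$ on the random instance $P$ are at most $3hU'$ and $3hD'$. Let $\mathbf x$ be the output on $P$. Let $B_i$ be the transcript of link $i$, and put $\Gamma_i=(B_i,\tilde{\mathbf x})$. Write $V_i$ for all the directions $v^g_{i,j}$ of node $i$, and $Z$ for all the $z^g_j$.

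Given all directions other than $V_i$, the string uploaded by node $i$ determines $B_i$, and the possible strings form a prefix-free set. Since $V_i$ is independent of the other directions,
$$I(V_i;B_i)\le H(B_i\mid\text{other directions})\le\mathbb E[\text{upload of node }i].$$
Similarly, given $V_i$, the possible downloaded strings are prefix-free and determine $B_i$. Thus
$$I(Z;B_i)\le H(B_i\mid V_i)\le\mathbb E[\text{download of node }i].$$
Replacing $B_i$ by $\Gamma_i$ adds at most $C_0kd\ell$ to each mutual information.

Concatenate the copies into $\mathbf v_{i,j}=(v^g_{i,j})_g$ and $\mathbf z_j=(z_j^g)_g$. These are independent uniform points of a scaled cube of dimension $s=rd_0\ge kd/24$. By independence, $\sum_jI(\mathbf v_{i,j};\Gamma_i)\le I(V_i;\Gamma_i)$, and likewise for $Z$. Take $C_1=19200\,C_0$. Averaging gives indices $j,j'$ with
$$\frac1h\sum_iI(\mathbf v_{i,j};\Gamma_i)\le\frac{3U'+C_0kd\ell}{a}\le\frac s{800},\qquad\frac1h\sum_iI(\mathbf z_{j'};\Gamma_i)\le\frac s{800}.$$
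If $h=n$, the second bound holds because $Z$ is independent of the run.

**Planting.** For each $i$ and each value of $\Gamma_i$, use Fact 1 to couple the conditional laws of $\mathbf v_{i,j}$ and of $\mathbf z_{j'}$ to the uniform law, and hence to each other. By Jensen's inequality, the expected fraction of differing coordinates, averaged over $i$, is at most $2\sqrt{1/1600}=1/20$.

Now draw $P$. For each $i\le h$, draw $\mathbf v'_{i,j}$ from this coupling, given the actual values of $\Gamma_i$ and $\mathbf z_{j'}$. Then draw $V_i'$ from the law of $V_i$ conditioned on $\Gamma_i$ and on $\mathbf v_{i,j}=\mathbf v'_{i,j}$. Let $P'$ be the instance with directions $V_1',\dots,V_h',Z$. The inner product of two directions is one minus twice the fraction of coordinates where they differ, so the first claim holds.

By construction, $(V_i',\Gamma_i)$ has the same law as $(V_i,\Gamma_i)$. This has two consequences.

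First, $V_i'$ is consistent with the transcript $B_i$, for every $i$. By induction on the transmitted bits, the run on $P'$ is identical to the run on $P$. It outputs the same $\mathbf x$, and zero error gives $\mathrm{cost}(P',\mathbf x)\le(1+\epsilon)\mathrm{OPT}(P')$.

Second, the expected cost of each node's data with respect to $\tilde{\mathbf x}$ is the same in $P'$ as in $P$. Together with (1), we obtain
$$\mathbb E\,\mathrm{OPT}(P)\le\mathbb E\,\mathrm{cost}(P,\tilde{\mathbf x})=\mathbb E\,\mathrm{cost}(P',\tilde{\mathbf x})\le(1+\epsilon)\,\mathbb E\,\mathrm{OPT}(P')+\epsilon r.\qquad\square$$

## B Proof of Theorem 1

The first lemma lets us treat independent directions as if they were orthonormal.

**Lemma 2.** *Suppose the matrix with rows $\sqrt{w_p}\,p$ of a gadget is $A+\Phi\Theta$. Here $A$ is fixed and supported on public coordinates, the rows of $\Theta$ are the directions, and $\Phi$ is fixed with orthogonal columns. Then $\sum_pw_p\|p\|^2$ always equals $\mathcal E=\|A\|_F^2+\|\Phi\|_F^2$. Suppose also that, for some $G$ and $\lambda\ge0$, every partition $\pi$ into $t\ge1$ parts satisfies*
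$$\mathrm{tr}\big(\Pi_\pi(AA^T+\Phi\Phi^T)\big)\le G+\lambda(t-2).$$
*Then $\mathbb E\,\mathrm{OPT}(P)\ge r(\mathcal E-G-4\epsilon\|\Phi\|_F^2)$.*

*Proof.* The Gram matrix is $AA^T+\Phi\Phi^T+M$, where $M=\Phi(\Theta\Theta^T-I)\Phi^T$. The matrix $\Phi^T\Phi$ is diagonal and $\Theta\Theta^T-I$ has zero diagonal, so $\mathrm{tr}\,M=0$. This proves the first claim. Independent directions have expected squared inner product $1/d_0$, so $\mathbb E\|M\|_F^2\le\|\Phi\|_F^4/d_0$.

By the choice of $T$, an optimal solution splits copy $g$ into $t_g\ge1$ clusters, with $\sum_gt_g\le2r$. Its total gain, measured in each copy from that copy's origin, is at most
$$\sum_g\big(G+\lambda(t_g-2)+\sqrt{t_g}\,\|M_g\|_F\big)\le rG+\sqrt{2r}\Big(\sum_g\|M_g\|_F^2\Big)^{1/2}.$$
Take expectations and use $d_0\ge1/(8\epsilon^2)$. □

**Proof of part (a).** Let $h=n$ and $b=1$, and let $a$ be a power of 2 with $1/(80\epsilon)<a\le1/(40\epsilon)$. Node $i$ holds the points $\pm\sum_jH^{(a)}_{lj}v_{i,j}$ for $l\in[a]$, each with weight $1/(2an)$.

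In Lemma 2 we have $A=0$ and $\mathcal E=a$. The columns of $\Phi$ have squared norm $1/n$. They are orthogonal to $(\sqrt{w_p})_p$, which lies in the range of every $\Pi_\pi$. So $\mathrm{tr}(\Pi_\pi\Phi\Phi^T)\le(t-1)/2$, and
$$\mathbb E\,\mathrm{OPT}(P)\ge r(a-1/2-4\epsilon a).$$

Suppose that $a\ge C_1(U/(kd)+\ell)$, and take $j$ and $P'$ from Lemma 1. In each copy use the centers $\pm z_1$, and assign the point with index $l$ and sign $\pm$ to $\pm H^{(a)}_{lj}z_1$. This costs $a+1-\frac2n\sum_i\langle v'_{i,j},z_1\rangle$. Hence $\mathbb E\,\mathrm{OPT}(P')\le r(a-0.8)$.

Lemma 1 now gives $0.3\le5\epsilon a+\epsilon\le0.15$, a contradiction. Therefore $U>kd(a/C_1-\ell)=\Omega(kd/\epsilon)$. □

For the other parts, we first analyze a fixed point set that has many optimal 2-clusterings. Let $q\ge3$ be odd, let $m$ be a power of 2, and let $b\ge qm$. Put
$$L=qm+b,\qquad\omega=m/16,\qquad W=2L+\omega.$$
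Take orthonormal vectors $g_1,\dots,g_L$, and name the first $qm$ of them $e_{l,\alpha}$, for $l\in[q]$ and $\alpha\in[m]$. Let
$$\mathcal Y=\Big\{\sum_{l=1}^q\xi_le_{l,\alpha_l}:\ \xi\in\{\pm1\}^q,\ \alpha\in[m]^q\Big\}.$$
The *base set* consists of the points $\pm g_l$, each with weight 1, and the points of $\mathcal Y$, with total weight $\omega$ spread uniformly. It has mean zero and total weight $W$. For uniform $y\in\mathcal Y$, the matrix $\mathbb E[yy^T]$ has spectral norm $1/m$.

For uniform signs, let $\rho=\Pr[\xi_1+\dots+\xi_{q-1}=0]\ge1/\sqrt{2q}$. The average of $\xi_q\,\mathrm{sign}(\sum_l\xi_l)$ over $\xi_q$ is the indicator of this event. On the event, $\xi_1\cdots\xi_{q-1}=(-1)^{(q-1)/2}$. This gives the standard identities
$$\mathbb E\Big[\xi_1\,\mathrm{sign}\sum_l\xi_l\Big]=\mathbb E\Big[(-1)^{(q-1)/2}\xi_1\cdots\xi_q\,\mathrm{sign}\sum_l\xi_l\Big]=\rho.\tag{2}$$

For $s=\sum_ls_lg_l$ with $s_l=\pm1$, the number $\langle s,y\rangle$ is an odd integer. Define $\chi_s(y)=\mathrm{sign}\langle s,y\rangle$ and $u_s=2s+\omega\,\mathbb E[\chi_s(y)y]$. By (2), the first $qm$ coordinates of $u_s$ are $\kappa s_l$, where $\kappa=2+\rho/16$, and the others are $2s_l$. Thus
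$$G^*=\|u_s\|^2/W=(\kappa^2qm+4b)/W$$
does not depend on $s$. Since $\omega\le L/96$, we have $1.98\le G^*\le3$.

**Lemma 3.** *Every partition of the base set into $t$ parts has gain at most $G^*+\frac32(t-2)$. This remains true if the weight of a point is divided among several coincident points.*

*Proof.* Reassigning each point to a nearest centroid, with consistent tie-breaking, does not lower the gain or increase the number of parts. So we may assume that coincident points lie in the same part.

Consider a part with weight $w'$ from the points $\pm g_l$ and weight $w''$ from $\mathcal Y$. Its weighted sum has norm at most
$$\sqrt{w'}+\sqrt{w''\omega/m}\le\sqrt{17(w'+w'')/16}.$$
Each part therefore gains at most $17/16$, which settles $t\ge3$. For $t=1$ the gain is zero.

For $t=2$, describe the partition by $\chi(p)=\pm1$. Put $u=\sum_pw_p\chi(p)p$ and $\mu=\sum_pw_p\chi(p)$. The two parts have weighted sums $\pm u/2$ and weights $(W\pm\mu)/2$, so the gain is $W\|u\|^2/(W^2-\mu^2)$. This equals the gain of the lighter part times $2W/(W+|\mu|)$. If $|\mu|\ge W/3$, it is at most $\frac{17}{16}\cdot\frac32<G^*$.

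Assume now that $|\mu|<W/3$. Define
$$\beta=\sum_l\frac{\chi(g_l)-\chi(-g_l)}2\,g_l,\qquad\psi(y)=\frac{\chi(y)-\chi(-y)}2,$$
so that $u=2\beta+\omega\mathbb E[\psi y]$. Let $\nu$ count the zero coordinates of $\beta$, and replace them by 1 to get a sign vector $s$. Put $\phi=\chi_s-\psi$ and $\theta=\mathbb E|\phi|$. Then $|\phi|\le2$ and $\phi\chi_s\ge0$. Only antipodal pairs lying in the same part contribute to $\mu$, so $|\mu|\le2\nu+\omega\theta$.

Write $u_s-u=2(s-\beta)+\omega\mathbb E[\phi y]$. Since $|\langle s,y\rangle|\ge1$,
$$\langle u_s,u_s-u\rangle\ge4\nu+\kappa\omega\,\mathbb E\big[|\phi|\,|\langle s,y\rangle|\big]\ge4\nu+2\omega\theta.$$
Also $\|\mathbb E[\phi y]\|^2\le\mathbb E[\phi^2]/m\le2\theta/m$. The inequality $\|x+x'\|^2\le\frac32\|x\|^2+3\|x'\|^2$ then gives $\|u_s-u\|^2\le6\nu+\omega\theta$. Therefore
$$\|u\|^2\le\|u_s\|^2-2\nu-3\omega\theta\le WG^*-|\mu|\le G^*\,\frac{W^2-\mu^2}{W},$$
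where the last step uses $G^*|\mu|/W\le1$. The gain is thus at most $G^*$. □

We next attach hidden directions to the base set. For $b\ge16\ell$, let $q(b)$ be the least odd $q\ge3$ with $(b/2q)^q\ge\epsilon^{-2}$. The odd integer in $[2\ell,2\ell+2)$ satisfies this inequality, so $q(b)\le2\ell+2$.

**Lemma 4.** *Under the hypotheses of Theorem 1, take a zero-error protocol in which nodes $1,\dots,n-1$ have average expected upload at most $U'$ and average expected download at most $D'$ on every input. Let $b\ge C_1(D'/(kd)+\ell)$ be a power of 4, let $q=q(b)$, and suppose $b\le10^{-6}/(q^2\epsilon)$. Then $U'=\Omega(kd/(q^2\epsilon^2b))$.*

*Proof.* Let $h=n-1$. Let $m$ be the largest power of 2 with $m\le b/q$, and define $L,\omega,W$ as above. Set
$$a=\Big\lfloor\frac{10^{-6}}{q^2\epsilon^2b}\Big\rfloor,\qquad\gamma=\frac1q\sqrt{\frac ba},$$
and let $\sigma$ be an integer power of 2 with $b/4<\omega\sigma^2a\le b$. The assumptions give
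$$10^6q^2b\le a\le m^q,\qquad\gamma\ge1000\,\epsilon b,\qquad\frac{2b}a\le0.002\gamma,\qquad\omega\ge\frac b{32q},\qquad W\le5b.\tag{3}$$

*The gadget.* Identify $[a]$ with a set of distinct tuples $j=(j_1,\dots,j_q)\in[m]^q$. For $y=\sum_l\xi_le_{l,\alpha_l}$, define
$$f_j(y)=(-1)^{(q-1)/2}\prod_l\xi_lH^{(m)}_{\alpha_lj_l},\qquad\chi_j(y)=\mathrm{sign}\sum_l\xi_lH^{(m)}_{\alpha_lj_l}.$$
Average first over $\xi$, using (2), and then over $\alpha$, using the orthogonality of the columns of $H^{(m)}$. This gives
$$\mathbb E[f_jf_{j''}]=1_{j=j''},\qquad\mathbb E[\chi_jf_{j''}]=\rho\,1_{j=j''}.\tag{4}$$

Take the $e_{l,\alpha}$ to be public axes. Node $n$ holds, each with weight 1, the points
$$\pm e_{l,\alpha}\quad(l\in[q],\ \alpha\in[m])\qquad\text{and}\qquad\pm\zeta_l\quad(l\in[b]),\qquad\text{where }\zeta_l=b^{-1/2}\sum_{j'}H^{(b)}_{lj'}z_{j'}.$$
Node $i\le h$ holds, each with weight $\omega/(h|\mathcal Y|)$, the points
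$$y+\sigma\sum_{j\in[a]}f_j(y)\,v_{i,j}\qquad(y\in\mathcal Y).$$

By (3), we have $\sigma\le1$, so the norms and the total weight are at most $R$. The denominators are polynomial because $\sigma^{-2}\le a$ and $|\mathcal Y|\le(2b/q)^q\le4\epsilon^{-8}$. The last bound is immediate for $q=3$. For $q>3$ it follows from $(b/q)^{q-2}\le2^{q-2}\epsilon^{-2}$, which holds by the minimality of $q$.

*The random instance.* By (4), the gadget has the form required in Lemma 2. The columns of $\Phi$ have squared norm 2 for the $z$'s and $\omega\sigma^2/h\le b/a$ for the $v$'s. Thus $\|\Phi\|_F^2\le3b$ and $\mathcal E\le6b$.

Without the columns for the $v$'s, the matrix $AA^T+\Phi\Phi^T$ is the Gram matrix of the base set with each $y$ divided into $h$ coincident points. Those columns add at most $tb/a$ to the gain of a partition into $t$ parts. Lemmas 2 and 3 give
$$\mathbb E\,\mathrm{OPT}(P)\ge r\,(\mathcal E-G^*-2b/a-12\epsilon b).\tag{5}$$

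*The planted instance.* Suppose that $a\ge C_1(U'/(kd)+\ell)$, and take $j,j',P'$ from Lemma 1. In each copy of $P'$, define a sign $\chi(p)$ as follows. The point $\pm e_{l,\alpha}$ gets $\pm H^{(m)}_{\alpha j_l}$, the point $\pm\zeta_l$ gets $\pm H^{(b)}_{lj'}$, and every point indexed by $y$ gets $\chi_j(y)$. By (2) and (4),
$$\sum_pw_p\chi(p)p=u+\omega\sigma\rho\,\bar v,\qquad u=\kappa\sum_{l,\alpha}H^{(m)}_{\alpha j_l}e_{l,\alpha}+2\sqrt b\,z_{j'},\qquad\bar v=\frac1h\sum_iv'_{i,j}.$$
Here $\|u\|^2=WG^*$. Serving each point $p$ from the center $\chi(p)u/W$ costs exactly
$$\mathcal E-G^*-\frac{4\omega\sigma\rho\sqrt b}{W}\langle\bar v,z_{j'}\rangle.$$
We have $\omega\sigma\ge b/\sqrt{128qa}$, $\rho\ge1/\sqrt{2q}$ and $W\le5b$, so the coefficient of the inner product is at least $\gamma/20$. Hence
$$\mathbb E\,\mathrm{OPT}(P')\le r\,(\mathcal E-G^*-0.045\gamma).\tag{6}$$

Substituting (5) and (6) into Lemma 1 and using (3), we get
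$$0.045\gamma\le2b/a+12\epsilon b+6\epsilon b+\epsilon\le0.021\gamma,$$
a contradiction. So $U'>kd(a/C_1-\ell)\ge kd\,a/(2C_1)$, where we used $a\ge2b\ge2C_1\ell$. □

**Proof of the remaining parts.** We may take $U'=2U$ and $D'=2D$.

For (b), let $b$ be the least power of 4 with $b\ge C_1(D'/(kd)+\ell)$. Then $q=q(b)=O(\ell)$.

For (c), let $b$ be the least power of 4 with $b\ge C_1(D'/(kd)+\epsilon^{-\delta})$. For small $\epsilon$ we have $\epsilon^{-\delta}\ge\ell$, and the odd integer $q'\in[4/\delta,4/\delta+2)$ satisfies $b/(2q')\ge\epsilon^{-\delta/2}$. Hence $q=q(b)\le6/\delta$.

In both cases it suffices to show $Ub=\Omega(kd/(q^2\epsilon^2))$. This is Lemma 4 if $b\le10^{-6}/(q^2\epsilon)$, and follows from part (a) otherwise.

Finally, a deterministic streaming algorithm gives a protocol for $n=2$. Node 1 uploads the memory state reached on its data, node 2 uploads all of its data, and the coordinator finishes the pass. Lemma 4 does not charge node 2. Applying it with $D'=0$ and $b=O(\ell)$ gives the memory bound. □

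## C Proof of Theorem 2

We begin with the number of vectors that Cover selects.

**Lemma 5.** *Let $t\ge1$, $\tau>0$ and $\tau\ge\mathrm{tail}(A)$. Then $\mathrm{Cover}(A,\tau,t)$ stops after $O(kt+k\log(2+\|A\|_F^2/\tau))$ steps. Its residual $R=A(I-\Pi_S)$ satisfies $\|R\|_2^2\le\tau/(kt)$ and $\|R\|_F^2\le2\tau$.*

*Proof.* At every stage $\mathrm{tail}(R)\le\tau$, so $\|R\|_F^2\le\tau+k\|R\|_2^2$. With the stopping rule, this gives the final bounds.

In a step, the singular vector $v$ is orthogonal to $S$. The normalized component $u'$ of $u$ orthogonal to $S$ therefore has $\langle u',v\rangle\ge1/2$. The step lowers $\|R\|_F^2$ by $\|Ru'\|^2\ge\|R\|_2^2/4$. While $\|R\|_F^2>2\tau$, this is at least a $1/(8k)$ fraction of $\|R\|_F^2$. Afterwards each step removes at least $\tau/(4kt)$, so at most $8kt$ steps remain. □

For part (a), run Algorithm 1 with $a=1/(\epsilon^2b)\ge b$. For part (b), take $a=\epsilon^{-2}$, fix $E=\{0\}$, omit the download and merge the two uploads. We prove the ratio $1+O(\epsilon)$; the theorem follows by dividing $\epsilon$ by a constant.

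**Communication.** By Lemma 5, $S_i$ and $E$ are named by $O(k(a+\Lambda))$ and $O(k(b+\Lambda))$ vectors, each taking $O(d)$ bits. Both ends of a link obtain the same orthonormal bases by Gram–Schmidt. Sending at most $k$ input points takes $O(kd\Lambda)$ bits.

The rest of the upload consists of $\mathrm{poly}(k\Lambda/\epsilon)$ numbers. All points and candidate centers have norm at most $\Delta\sqrt d$. A coreset has total weight at most $2N$, as one sees by moving the centers to infinity. So $O(\Lambda)$ bits per number ensure that $\|\tilde A_i-A_i\|_F^2\le1/(nka)$, and that rounding changes the cost of each coreset by at most $\epsilon/n$.

**Reduction to a cross term.** If $P$ has at most $k$ distinct points, the output is exact. Otherwise two distinct integer points share a cluster, so $F=\mathrm{OPT}(P)\ge1/2$ and $\sum_i\tau_i\le F+1\le3F$. Stack the local matrices into $Y$, $A$ and $Q$, and let $R=P-Q$. Summing the bounds of Lemma 5 over the nodes gives
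$$\|P-Y\|_2^2,\ \|R\|_2^2\le\frac{3F}{ka},\qquad\|P-Y\|_F^2,\ \|R\|_F^2\le6F.\tag{7}$$
Each row of $R$ is orthogonal to the corresponding row of $Q$. So for every matrix $X$,
$$\|P-X\|_F^2=\|Q-X\|_F^2+\|R\|_F^2-2\langle R,X\rangle.\tag{8}$$

Let $X^*=\Pi_{\pi^*}P$, where $\pi^*$ is an optimal partition of $P$. Then $\mathrm{OPT}(Q)\le\|Q-X^*\|_F^2\le12F$. Let $\hat X$ list, for each row of $Q$, its nearest output center, and let $\hat\pi$ be the induced partition. The coreset guarantee gives
$$\|Q-\hat X\|_F^2\le\mathrm{OPT}(Q)+O(\epsilon)F.\tag{9}$$
It suffices to show that $|\langle R,X\rangle|=O(\epsilon)F$ for $X\in\{X^*,\hat X\}$. Indeed, (8) and (9) then give $\|P-\hat X\|_F^2\le\|P-X^*\|_F^2+O(\epsilon)F$. We will use that $|\langle R,X\rangle|\le\sqrt k\,\|R\|_2\|X\|_F$ whenever $X$ has rank at most $k$.

**With download.** The function $\sqrt{\mathrm{tail}(\cdot)}$ is 1-Lipschitz in the Frobenius norm, and $A^TA=Y^TY$. Hence (7) gives $\mathrm{tail}(\tilde A)+1=O(F)$. By Lemma 5 and $a\ge b$,
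$$\|P(I-\Pi_E)\|_2\le\|P-Y\|_2+\|A-\tilde A\|_F+\|\tilde A(I-\Pi_E)\|_2=O\big(\sqrt{F/(kb)}\big).$$
By (7), the same bound holds for $Q(I-\Pi_E)$. The projections $\Pi_{\pi^*}$ and $\Pi_{\hat\pi}$ have rank at most $k$. So both $X^*(I-\Pi_E)$ and $\Pi_{\hat\pi}Q(I-\Pi_E)$ have Frobenius norm $O(\sqrt{F/b})$.

By the Pythagorean theorem, (9) and $b\le1/\epsilon$,
$$\|\Pi_{\hat\pi}Q-\hat X\|_F^2=\|Q-\hat X\|_F^2-\|Q-\Pi_{\hat\pi}Q\|_F^2\le O(\epsilon)F=O(F/b).$$
Thus $\|X(I-\Pi_E)\|_F=O(\sqrt{F/b})$ for both choices of $X$. The rows of $R$ are orthogonal to $E$, so
$$|\langle R,X\rangle|=|\langle R,X(I-\Pi_E)\rangle|\le\sqrt{3F/a}\cdot O\big(\sqrt{F/b}\big)=O(\epsilon)F.$$

**Without download.** Let $R_i$ and $X_i$ be the rows belonging to node $i$. The rows of $R_i$ are orthogonal to $S_i$. The matrix $X_i(I-\Pi_{S_i})$ has rank at most $k$ and equals $(X_i-Q_i)(I-\Pi_{S_i})$. Hence $|\langle R_i,X_i\rangle|\le\sqrt{\tau_i/a}\,\|X_i-Q_i\|_F$. Summing with the Cauchy–Schwarz inequality gives
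$$|\langle R,X\rangle|\le\sqrt{3F/a}\,\|X-Q\|_F=O(\epsilon)F.\qquad\square$$
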